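\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tv}{\tilde v}
\newcommand{\Bias}{\mathrm{Bias}_B}
\newcommand{\Var}{\mathrm{Var}_B}

\begin{document}

\title{Bagged linear interpolators: The limiting risk from one rank-one identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bagging removes the peak in the risk of the minimum-norm least squares estimator. Wu and Sun quantified this by computing the almost sure limiting risk of the bagged estimator under correlated features and general bootstrap multipliers. We give a short proof of their theorem under the same assumptions. Deleting one observation from two bags at once yields an exact matrix identity in which the covariance $V$ of the two fits appears as a correction term. Its trace leads to the scalar equation $V=\rho(1+V)+o(1)$ with an explicit $\rho$, and this determines both the variance and the bias.

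One calculation covers the underparameterized and overparameterized regimes and every number of bags. It uses no ridge penalty, Stieltjes transform, limiting spectral law or exchange of limits. Beyond elementary probability, its only input is the standard moment bound for quadratic forms. We also extend the argument to deterministic signals.
\end{abstract}

\noindent{\bf Keywords}: Bagging, interpolators, leave-one-out, multiplier bootstrap, overparameterization.

\tableofcontents

\section{Introduction}

A model that fits noisy data exactly can predict very badly. Linear regression already shows this. Suppose that we observe $n$ independent pairs from
\begin{equation}\label{eq:model}
y_i=x_i^\top\beta+\varepsilon_i,\qquad x_i\in\RR^d,
\end{equation}
where the noise is independent of the features and has mean $0$ and variance $\sigma^2$. The limiting risk of the minimum-norm least squares estimator diverges as $d/n$ approaches $1$ \citep{hastie}. Bagging \citep{breiman} averages such estimators over bootstrap samples. \citet{wusun} computed the limiting risk of this average and found that it stays bounded whenever each sample omits a positive fraction of the data.

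Their formula is short, but its derivation is long. In the overparameterized regime, they replace each pseudoinverse by a resolvent and quote a generalized Marchenko--Pastur law. They split two bags into one shared and two private blocks of observations, and replace the private blocks by deterministic matrices. What remains is a new ridge problem with its own self-consistent equation and a covariance that depends on the penalty. They differentiate in the penalty and finally exchange the ridgeless and large-sample limits. The underparameterized regime and the case of one bag have separate proofs. This leads to the following question:
\begin{quote}
{\it Can the risk of the bagged estimator be read directly from the linear algebra of least squares?}
\end{quote}

We show that it can. Our contributions are as follows.
\begin{enumerate}
\item First, we reprove the main theorem of \citet{wusun}, on bagging under correlated features (Theorem~\ref{thm:main} below). The convergence is almost sure, the features may be discrete, and the multipliers may be unbounded. The exact identity \eqref{eq:key} replaces the whole chain of steps above.
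\item Second, the same identity handles both regimes, bias and variance, and equal and distinct bags. It therefore gives the risk for every fixed number of bags.
\item Third, the proof is self-contained. The overparameterized regime needs no estimate of sample eigenvalues. The underparameterized regime needs one crude lower bound, which we prove.
\item Lastly, one martingale inequality extends the argument to deterministic signals.
\end{enumerate}

\subsection*{Related work}

The limiting formulas are due to earlier authors, and several of our tools are classical.

\paragraph{Risk of bagged estimators}
\citet{lejeune} studied ensembles of ordinary least squares fits with Gaussian data. Apart from \citet{wusun}, the closest work is \citet{pdk}. They obtained the risk of ridge and ridgeless ensembles of any size for unweighted subsamples, using a calculus of conditional resolvent equivalents and then removing the penalty. Later work relates subsampling and weighting to ridge regression \citep{patildu,dupatil} and treats regularized M-estimators \citep{koriyama}.

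\paragraph{Leave-one-out arguments}
Combining rank-one updates with concentration of quadratic forms is a standard method \citep{sb95,bsbook}. \citet{wusun} use it too, and in the underparameterized regime our calculation is close to theirs. \citet{derezinski} applied it directly to the residual projection of one sample, without a penalty, and found the expectation of that projection. The overparameterized half of our Lemma~\ref{lm:one} is a trace version of their argument. Linear equations for traces of two resolvents go back at least to \citet{bs04}. See \citet{stark} for recent results on two resolvents of one sample covariance matrix, with spectral parameters away from $[0,\infty)$. What we add is a closed equation for two overlapping, unpenalized fits, in a form common to both regimes.

\paragraph{The smallest eigenvalue}
Bounds such as Lemma~\ref{lm:eig} are well known \citep{baiyin,tikhomirov}. Our proof of it joins the negative second moment identity \citep{taovu} to the barrier method of \citet{bss} and \citet{sv}.

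\subsection*{Paper overview}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:iso} outlines the argument for isotropic features. Section~\ref{sec:cor} states the main results, Section~\ref{sec:ext} treats deterministic signals, and Section~\ref{sec:con} concludes. Complete proofs are in the appendix.

\paragraph{Notation}
The letters $c$ and $C$ stand for positive constants that do not depend on $n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $M^+$ for the pseudoinverse, and $\av{M}=\tr(M)/n$. ``Eventually'' means almost surely for all large $n$. The relation $a\simeq b$ means that $a-b\to0$ almost surely. If $a$ and $b$ depend on an observation index $i$, this convergence is uniform in $i\le n$.

\section{Bagged linear interpolators}\label{sec:pre}

\subsection{The estimator and its risk}

Let $X\in\RR^{n\times d}$ have rows $x_i^\top$, and let $Y=X\beta+\varepsilon$. Bag $k\in\{1,\dots,B\}$ is given by nonnegative multipliers $W_k=\operatorname{diag}(w_{k,1},\dots,w_{k,n})$. Its fit $\hat\beta_k$ is the shortest minimizer of $\sum_iw_{k,i}(y_i-x_i^\top b)^2$. Thus the fits and their average are
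\[
\hat\beta_k=A_kY,\qquad A_k=(X^\top W_kX)^+X^\top W_k,\qquad \hat\beta^B=\frac1B\sum_{k=1}^B\hat\beta_k .
\]
With $\Sigma$ the covariance of $x_i$, the prediction risk is
\[
R_B=\EE\big[(\hat\beta^B-\beta)^\top\Sigma(\hat\beta^B-\beta)\,\big|\,X,W_1,\dots,W_B,\beta\big].
\]
The matrix $\Pi_k=I-A_kX$ is the orthogonal projection onto $\{x_i:w_{k,i}>0\}^\perp$. Since $\hat\beta_k-\beta=-\Pi_k\beta+A_k\varepsilon$, we have $R_B=\Bias+\Var$, where
\begin{equation}\label{eq:bv}
\Bias=\frac1{B^2}\sum_{k,\ell}\beta^\top\Pi_\ell\Sigma\Pi_k\beta,
\qquad
\Var=\frac{\sigma^2}{B^2}\sum_{k,\ell}\tr(A_\ell^\top\Sigma A_k).
\end{equation}

\subsection{Standing assumptions}

We work under the four assumptions of \citet{wusun}.

\begin{assumption}[Proportional regime]\label{as:dim}
As $n\to\infty$, $d/n\to\gamma\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Features]\label{as:x}
We have $x_i=\Sigma^{1/2}z_i$, where the entries of the $z_i$ are i.i.d.\ with mean $0$, variance $1$ and a bounded moment of order $8+\epsilon$ for some $\epsilon>0$. The deterministic matrix $\Sigma$ has eigenvalues in a fixed interval $[c_\lambda,C_\lambda]\subset(0,\infty)$, and their empirical distribution converges weakly to $H$.
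\end{assumption}

\begin{assumption}[Multipliers]\label{as:w}
The multipliers are independent of the data and lie in $\{0\}\cup[c_w,\infty)$ for a constant $c_w>0$. Almost surely, the empirical distribution of $(w_{k,i})_{i\le n}$ converges weakly to a probability measure $\mu$ for each $k$, and that of $(w_{k,i},w_{\ell,i})_{i\le n}$ converges weakly to $\mu\otimes\mu$ for $k\neq\ell$. The downsampling ratio $\theta=1-\mu(\{0\})$ is positive.
\end{assumption}

\begin{assumption}[Random signal]\label{as:beta}
The signal is independent of the features, noise and multipliers. The entries of $\sqrt d\,\beta$ are i.i.d.\ with mean $0$, variance $r^2$ and a bounded moment of order $4+\eta$ for some $\eta>0$.\footnote{\citet{wusun} print this moment bound without the factor $\sqrt d$, but the concentration lemma that they apply includes it. The factor is needed: if $\beta_j=\pm r$ with probability $1/(2d)$ each and $\beta_j=0$ otherwise, then the bias vanishes with probability at least $1/e-o(1)$.}
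\end{assumption}

The regimes $\gamma<\theta$ and $\gamma>\theta$ are called underparameterized and overparameterized.

\section{A warm-up: Isotropic features}\label{sec:iso}

This section outlines the calculation for $\Sigma=I$, $\gamma>\theta$ and two distinct bags. It serves only as a guide, and the proofs do not rely on it. A prime marks the second bag, and a subscript $-i$ means that observation $i$ has been deleted.

The first fit is $\sum_ig_iy_i$. Here $g_i=\Pi_{-i}x_i/(x_i^\top\Pi_{-i}x_i)$ if $i$ is in the bag, and $g_i=0$ otherwise. The variance term in \eqref{eq:bv} is $V=\sum_ig_i'^\top g_i$, and the bias term is governed by $\av{\Pi'\Pi}$. Quadratic forms in $x_i$ are close to traces, so each denominator is about $n(\gamma-\theta)$. The bags share about $\theta^2n$ observations. With $v=\theta/(\gamma-\theta)$, this gives
\[
V\simeq v^2\av{\Pi'\Pi}.
\]
For a second relation, multiply $I-\Pi=\sum_ig_ix_i^\top$ by $\Pi'$. In the $i$th summand, use the Gram--Schmidt step $\Pi'=\Pi'_{-i}-\Pi'_{-i}x_ig_i'^\top$. The correction terms add up to a multiple of $V$ itself:
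\[
\av{\Pi'}-\av{\Pi'\Pi}\simeq v\av{\Pi'\Pi}-V\av{\Pi'}.
\]
Since $\av{\Pi'}\to\gamma-\theta$, the two relations give $V\simeq(\theta^2/\gamma)(1+V)$. Hence
\[
V\to\frac{\theta^2}{\gamma-\theta^2},\qquad
\frac1d\tr(\Pi'\Pi)\to\frac{(\gamma-\theta)^2}{\gamma(\gamma-\theta^2)} .
\]
Multiplied by $\sigma^2$ and $r^2$, these are the isotropic variance and bias of \citet{wusun}.

\section{Correlated features}\label{sec:cor}

Each regime needs the solution of one scalar equation. If $\gamma<\theta$, define $\tau>0$, $\rho$ and $\rho_1$ by
\begin{equation}\label{eq:under}
\int\frac{\tau w}{1+\tau w}\,d\mu(w)=\gamma,\qquad
\rho=\gamma,\qquad
\rho_1=\frac1\gamma\int\Big(\frac{\tau w}{1+\tau w}\Big)^2d\mu(w).
\end{equation}
If $\gamma>\theta$, define $v>0$, $\rho$ and $\rho_1$ by
\begin{equation}\label{eq:over}
\gamma\int\frac{vt}{1+vt}\,dH(t)=\theta,\qquad
\rho=\gamma\int\Big(\frac{vt}{1+vt}\Big)^2dH(t),\qquad
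\rho_1=\frac\rho\theta .
\end{equation}
The left sides of the two defining equations increase strictly and continuously from $0$ to $\theta$ and from $0$ to $\gamma$. So $\tau$ and $v$ exist and are unique. Since $u^2<u$ on $(0,1)$, both $\rho$ and $\rho_1$ are less than $1$.

\citet{wusun} write $v(0)$ for $v$, and they state their result through a second equation. For $\gamma>\theta$, let $\tilde H$ be the image of $H$ under $t\mapsto t/(1+(1-\theta)vt)$, and consider
\begin{equation}\label{eq:tv}
\frac1{\tv(z)}=-z+\frac\gamma{\theta^2}\int\frac{s}{1+\tv(z)s}\,d\tilde H(s),\qquad z\le0 .
\end{equation}
We use this equation only to translate our answer into their notation.

\begin{lemma}\label{lm:dict}
Let $\gamma>\theta$. Equation \eqref{eq:tv} has a unique positive solution, which is continuously differentiable up to $z=0$ from the left. It satisfies $\tv(0)=\theta v$ and $\tv'(0)/\tv(0)^2=1/(1-\rho)$.
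\end{lemma}

\subsection{A fixed number of bags}

Our first theorem includes the sketched estimator as the case $B=1$.

\begin{theorem}[Fixed number of bags]\label{thm:fixed}
Let Assumptions~\ref{as:dim}--\ref{as:beta} hold, let $\gamma\ne\theta$, and fix $B\ge1$. Put
\[
\mathcal V_B=\frac1B\,\frac{\rho_1}{1-\rho_1}+\Big(1-\frac1B\Big)\frac{\rho}{1-\rho}.
\]
Then, almost surely,
\[
\Var\to\sigma^2\mathcal V_B,\qquad
\Bias\to
\begin{cases}
0,&\gamma<\theta,\\[2pt]
r^2\,\dfrac{\theta-\rho}{\gamma v}\,(1+\mathcal V_B),&\gamma>\theta.
\end{cases}
\]
\end{theorem}

\subsection{Bagging under correlated features}

Letting $B$ grow gives the main theorem.

\begin{theorem}[\citealp{wusun}]\label{thm:main}
Let Assumptions~\ref{as:dim}--\ref{as:beta} hold. Then, almost surely,
\[
\lim_{B\to\infty}\lim_{n\to\infty}R_B=
\begin{cases}
\sigma^2\dfrac{\gamma}{1-\gamma},&\gamma<\theta,\\[10pt]
r^2\dfrac{\theta}{\gamma v}-r^2\dfrac{1-\theta}{\gamma v}\Big(\dfrac{\tv'(0)}{\tv(0)^2}-1\Big)+\sigma^2\Big(\dfrac{\tv'(0)}{\tv(0)^2}-1\Big),&\gamma>\theta.
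\end{cases}
\]
In each case, the term containing $\sigma^2$ is the limit of $\Var$, and the remainder is the limit of $\Bias$.
\end{theorem}

\section{Extensions}\label{sec:ext}

The same identity applies when the signal is not random.

\begin{theorem}[Deterministic signal]\label{thm:det}
Let Assumptions~\ref{as:dim}--\ref{as:w} hold, let $\gamma\neq\theta$, and let $\beta$ be deterministic with $\|\beta\|\le C$. For fixed $B$, we have $\Var\simeq\sigma^2\mathcal V_B$. If $\gamma<\theta$, then $\Bias\simeq0$. If $\gamma>\theta$, then
\[
\Bias\simeq(1+\mathcal V_B)\,\beta^\top\Sigma(I+v\Sigma)^{-2}\beta .
\]
\end{theorem}

This contains the deterministic-signal theorem of \citet{wusun}. To see this, put $D=I+(1-\theta)v\Sigma$, $\tilde\Sigma=D^{-1}\Sigma$ and $\tilde\beta=D^{-1/2}\beta$. In their setting $\|\tilde\beta\|^2\to\tilde r^2$, and the spectral measure of $\tilde\Sigma$ in the direction of $\tilde\beta$ converges weakly to a law $G$. Since $\Sigma(I+v\Sigma)^{-2}=D^{-1}\tilde\Sigma(I+\theta v\tilde\Sigma)^{-2}$, Lemma~\ref{lm:dict} gives their formula for $\gamma>\theta$:
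\[
\lim_{B\to\infty}\lim_{n\to\infty}\Bias=\tilde r^2\,\frac{\tv'(0)}{\tv(0)^2}\int\frac{s}{(1+\tv(0)s)^2}\,dG(s)\quad\text{a.s.}
\]

\section{Conclusions and discussions}\label{sec:con}

\paragraph{Summary}
The covariance of two minimum-norm fits asymptotically solves a linear equation, which comes from a single rank-one update. Its solution gives the variance of the bagged estimator, and the same solution determines the bias.

\paragraph{Invariance to the multipliers}
The proof shows why the limit in Theorem~\ref{thm:main} depends on $\mu$ only through $\theta$. Observation $i$ enters a fit with an effective weight $\phi(w_i)$. For distinct bags, the average of $\phi(w_i)\phi(w_i')$ factorizes, so only the mean of $\phi$ matters. That mean cancels when $\gamma<\theta$ and is fixed by \eqref{eq:over} when $\gamma>\theta$.

\paragraph{Scope}
Like the original theorem, our results exclude the threshold $\gamma=\theta$ and let $n$ grow before $B$. We use the moment of order $8+\epsilon$ in union bounds over the observations and have not tried to lower it.

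\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\bigskip
\noindent{\bf\LARGE Appendix}

\section{Basics}\label{app:basics}

We condition on the multipliers throughout and treat them as deterministic. Fix one bag, drop its index, and let $S=\{i:w_i>0\}$. The multipliers and $\mu$ are carried by the closed set $\{0\}\cup[c_w,\infty)$. On this set, $1(w>0)$ agrees with the bounded continuous function $\min(w/c_w,1)$, so weak convergence applies to it. In particular, $|S|/n\to\theta$. Put $p=4+\epsilon/2$. A \emph{test matrix} is a deterministic sequence of $d\times d$ matrices of bounded norm.

The following notation lets us treat the two regimes together:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|ccc}
 & Q & \Lambda & \alpha_i\\ \hline
\gamma<\theta & \big(n^{-1}\sum_jw_jz_jz_j^\top\big)^{+} & 0 & w_i/(1+w_iq_i)\\
\gamma>\theta & \Sigma^{1/2}\Pi\Sigma^{1/2} & \Sigma^{-1} & 1(w_i>0)/q_i
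\end{array}
\]
Here $Q_{-i}$ is $Q$ computed with $w_i$ set to zero, so it is independent of $z_i$, and
\[
q_i=\frac1nz_i^\top Q_{-i}z_i,\qquad g_i=\frac{\alpha_i}nQ_{-i}z_i .
\]
Primes denote the same objects for a second bag, which may equal the first. Our first lemma replaces quadratic forms by traces.

\begin{lemma}\label{lm:trace}
Eventually $\|Q\|\le\max_i\|Q_{-i}\|\le C$, and $\av Q\ge c$ if $\gamma>\theta$. For every test matrix $N$,
\[
\frac1nz_i^\top NQ_{-i}z_i\simeq\av{NQ},\qquad
\frac1nz_i^\top NQ'_{-i}Q_{-i}z_i\simeq\av{NQ'Q}.
\]
In particular, $q_i\simeq\av Q$.
\end{lemma}

Our second lemma collects the linear algebra.

\begin{lemma}\label{lm:alg}
Eventually, for every $i$, the vector $g_i$ is the $i$th column of $\Sigma^{1/2}A$, and
\begin{equation}\label{eq:alg}
Q=Q_{-i}-Q_{-i}z_ig_i^\top,\qquad I-Q\Lambda=\sum_{j}g_jz_j^\top .
\end{equation}
\end{lemma}

\subsection{Proofs for Section~\ref{app:basics}}

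\begin{proof}[Proof of Lemma~\ref{lm:trace}]
If $\gamma>\theta$, then $0\preceq Q\preceq Q_{-i}\preceq\Sigma$ and $\tr Q\ge c_\lambda(d-|S|)$. If $\gamma<\theta$, then Lemma~\ref{lm:eig} and $w_j\ge c_w$ on $S$ show that, eventually, all the pseudoinverses are inverses and $0\preceq Q\preceq Q_{-i}\preceq CI$.

Let $K_i$ be $NQ_{-i}$ or $NQ'_{-i}Q_{-i}$. It is independent of $z_i$, and $\sum_nn^{1-p/2}<\infty$. Hence \eqref{eq:tail}, a union bound over $i$ and the Borel--Cantelli lemma give $n^{-1}z_i^\top K_iz_i\simeq\av{K_i}$. Restoring observation $i$ changes $K_i$ by a matrix of bounded norm and rank at most two. This changes $\av{K_i}$ by $O(1/n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:alg}]
Let $\gamma<\theta$. The $i$th column of $\Sigma^{1/2}A$ is $w_iQz_i/n$. The Sherman--Morrison formula gives the first identity and $w_iQz_i/n=g_i$. The second identity then reads $I=QQ^{-1}$.

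Let $\gamma>\theta$. By Lemma~\ref{lm:trace}, eventually $x_i^\top\Pi_{-i}x_i=nq_i>0$ for all $i$. For $i\in S$ put $a_i=\Pi_{-i}x_i/(nq_i)$, and put $a_i=0$ otherwise, so that $g_i=\Sigma^{1/2}a_i$. Each $a_i$ lies in the span of the sampled features, and $x_j^\top a_i=1(i=j)$ for $i,j\in S$. Thus $\sum_ia_iy_i$ is the shortest vector that interpolates the bag. So $A$ has columns $a_i$, and $I-\Pi=AX=\sum_ia_ix_i^\top$. One Gram--Schmidt step gives $\Pi=\Pi_{-i}-\Pi_{-i}x_ia_i^\top$. Substituting $\Pi=\Sigma^{-1/2}Q\Sigma^{-1/2}$ in these two identities gives \eqref{eq:alg}.
\end{proof}

\section{Proofs for Section~\ref{sec:cor}}

\subsection{Proof of Lemma~\ref{lm:dict}}

\begin{proof}
With $x=\tv(z)$, equation \eqref{eq:tv} reads $1=-zx+\gamma\theta^{-2}\int xs/(1+xs)\,d\tilde H$. The right side increases strictly in $x$ from $0$ to a limit of at least $\gamma/\theta^2>1$, so there is a unique positive solution. The equation can also be written as $z=\Psi(x)$, where
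\[
\Psi(x)=-\frac1x+\frac\gamma{\theta^2}\int\frac{t\,dH(t)}{1+((1-\theta)v+x)t}.
\]
By \eqref{eq:over}, $\Psi(\theta v)=0$ and $\Psi'(\theta v)=(1-\rho)/(\theta v)^2>0$. The inverse function theorem gives the claims at $z=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

When $\gamma<\theta$, put $v=\gamma/\tau$. In both regimes define
\[
T=(\Lambda+vI)^{-1},\qquad
\phi(w)=\begin{cases}w/(1+\tau w),&\gamma<\theta,\\ (v/\theta)\,1(w>0),&\gamma>\theta.\end{cases}
\]
The function $\phi$ is bounded and $\int\phi\,d\mu=v$. By Assumption~\ref{as:w}, the average $\omega=n^{-1}\sum_i\phi(w_i)\phi(w_i')$ tends to $v^2$ for distinct bags and to $\int\phi^2d\mu$ for equal bags. So \eqref{eq:under} and \eqref{eq:over} give
\begin{equation}\label{eq:rho}
\omega\av{T^2}\to\rho_*:=\begin{cases}\rho&\text{for distinct bags},\\ \rho_1&\text{for equal bags}.\end{cases}
\end{equation}
We need one fact about a single bag, which is proved in Section~\ref{app:support}.

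\begin{lemma}\label{lm:one}
We have $\alpha_i\simeq\phi(w_i)$, and $\av{NQ}\simeq\av{NT}$ for every test matrix $N$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Fix two bags. By Lemma~\ref{lm:alg}, their variance term in \eqref{eq:bv} is eventually $V=\sum_ig_i'^\top g_i$. Lemmas~\ref{lm:trace} and~\ref{lm:one} give
\begin{equation}\label{eq:V}
n\,g_i'^\top g_i\simeq\phi(w_i)\phi(w_i')\av{Q'Q},\qquad\text{so}\qquad V\simeq\omega\av{Q'Q}.
\end{equation}
In particular, $\sum_i|g_i'^\top g_i|$ is eventually bounded.

\medskip\noindent\emph{The identity.}
Multiply $I-Q\Lambda=\sum_ig_iz_i^\top$ on the left by $Q'$, and use $Q'=Q'_{-i}-Q'_{-i}z_ig_i'^\top$ in the $i$th summand. This gives
\begin{equation}\label{eq:key}
Q'-Q'Q\Lambda=\frac1n\sum_i\alpha_i\,Q'_{-i}Q_{-i}z_iz_i^\top-\sum_i(g_i'^\top g_i)\,Q'_{-i}z_iz_i^\top .
\end{equation}
Multiply by a test matrix $N$ and take normalized traces. By Lemma~\ref{lm:trace} and $n^{-1}\sum_i\alpha_i\to v$,
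\[
\av{NQ'}-\av{NQ'Q\Lambda}\simeq v\av{NQ'Q}-V\av{NQ'} .
\]
That is, $\av{NQ'QT^{-1}}\simeq(1+V)\av{NQ'}$. Replacing $N$ by $TN$ and applying Lemma~\ref{lm:one} to $Q'$, we get
\begin{equation}\label{eq:two}
\av{NQ'Q}\simeq(1+V)\av{NT^2}.
\end{equation}

\medskip\noindent\emph{Variance.}
Take $N=I$. With \eqref{eq:V} and \eqref{eq:rho}, this gives $V\simeq\rho_*(1+V)$. Therefore, almost surely,
\begin{equation}\label{eq:Vlim}
V\to V_*:=\frac{\rho_*}{1-\rho_*}.
\end{equation}

\medskip\noindent\emph{Bias.}
If $\gamma<\theta$, then $\Pi=0$ eventually, by Lemma~\ref{lm:eig}. If $\gamma>\theta$, then $\Pi'\Sigma\Pi=\Sigma^{-1/2}Q'Q\Sigma^{-1/2}$ has bounded norm and is independent of $\beta$. We may assume $r>0$. Apply \eqref{eq:tail} to $\sqrt d\,\beta/r$ with exponent $2+\eta/2$, which gives summable probabilities. Then use \eqref{eq:two} with $N=\Sigma^{-1}$:
\[
\beta^\top\Pi'\Sigma\Pi\beta\simeq\frac{r^2}\gamma\av{\Sigma^{-1}Q'Q}
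\to r^2(1+V_*)\int\frac{t\,dH(t)}{(1+vt)^2}
=r^2(1+V_*)\frac{\theta-\rho}{\gamma v}.
\]
The last equality follows from \eqref{eq:over}, since $vt/(1+vt)^2=u-u^2$ for $u=vt/(1+vt)$.

Each sum in \eqref{eq:bv} has $B$ terms with $\rho_*=\rho_1$ and $B^2-B$ terms with $\rho_*=\rho$. Averaging them proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Almost surely, the limits in Theorem~\ref{thm:fixed} hold for all $B$ at once. As $B\to\infty$, $\mathcal V_B\to\rho/(1-\rho)$, which equals $\tv'(0)/\tv(0)^2-1$ for $\gamma>\theta$ by Lemma~\ref{lm:dict}. This gives the variance. The bias follows from
\[
\frac{\theta-\rho}{1-\rho}=\theta-(1-\theta)\frac{\rho}{1-\rho}.\qedhere
\]
\end{proof}

\subsection{Supporting lemma}\label{app:support}

\begin{proof}[Proof of Lemma~\ref{lm:one}]
Put $\bar\alpha=n^{-1}\sum_i\alpha_i$. Provided that $\max_i\alpha_i$ is eventually bounded, the second identity in \eqref{eq:alg} and Lemma~\ref{lm:trace} give
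\begin{equation}\label{eq:one}
\av N\simeq\av{NQ(\Lambda+\bar\alpha I)} .
\end{equation}
It thus suffices to prove $\alpha_i\simeq\phi(w_i)$. Indeed, then $\bar\alpha\to v$, and \eqref{eq:one} with $TN$ in place of $N$ is the second claim.

\medskip\noindent\emph{The underparameterized regime.}
The trace of $I=\sum_ig_iz_i^\top$ is
\[
\frac dn=\frac1n\sum_i\frac{w_iq_i}{1+w_iq_i}.
\]
If $\limsup\av Q>t>\tau$, then $\min_iq_i\ge t$ along a subsequence. The display then gives $\gamma\ge\int tw/(1+tw)\,d\mu>\gamma$, a contradiction. In the same way, $\liminf\av Q\ge\tau$. Hence $q_i\simeq\tau$, and $|\alpha_i-\phi(w_i)|\le|q_i-\tau|/(q_i\tau)\simeq0$, however large $w_i$ is.

\medskip\noindent\emph{The overparameterized regime.}
Since $q_i\simeq\av Q\ge c$, the $\alpha_i$ are bounded and $\bar\alpha\av Q\to\theta$. By \eqref{eq:over}, also $v\av T\to\theta$. Taking $N=vT$ in \eqref{eq:one}, we obtain
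\[
\bar\alpha\av Q\simeq v\av T\simeq v\av Q+(\bar\alpha-v)\,v\av{QT}.
\]
That is, $(\bar\alpha-v)\av{Q(I-vT)}\simeq0$. The second factor is bounded away from zero, because $I-vT=(I+v\Sigma)^{-1}\succeq cI$. Hence $\bar\alpha\to v$ and $q_i\simeq\av Q\to\theta/v$, which gives $\alpha_i\simeq\phi(w_i)$.
\end{proof}

\section{Proofs for Section~\ref{sec:ext}}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Assumption~\ref{as:beta} was used only for the overparameterized bias, so let $\gamma>\theta$ and $b=\Sigma^{-1/2}\beta$. Since $b^\top T^2b=\beta^\top\Sigma(I+v\Sigma)^{-2}\beta$, it suffices to show for each pair of bags that
\begin{equation}\label{eq:goal}
b^\top Q'Qb\simeq(1+V_*)\,b^\top T^2b .
\end{equation}
We use the usual split into a martingale and a mean. Let $a$ be a deterministic vector of bounded norm. For $M\in\{Q,Q',Q'Q\}$, let $M_{-i}$ be $M$ with observation $i$ deleted from both bags, and put $\Delta_i=b^\top(M-M_{-i})a$. Write $\EE_i$ for the expectation over $z_i$ alone.

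\medskip\noindent\emph{Concentration.}
For large $n$, the bounds $|\Delta_i|\le C$ and $\av{Q_{-i}},\av{Q'_{-i}}\ge2c$ hold surely. By \eqref{eq:tail}, the event $\{q_i,q_i'\ge c\}$ fails with probability at most $Cn^{-p/2}$, conditionally on the other rows. On this event, the first identity in \eqref{eq:alg} holds for both bags, since its proof needs only $q_i>0$. Moreover, $\alpha_i\le C$ and $\|g_i\|^2\le C_\lambda/(nq_i)\le C/n$, and likewise for the second bag. Expand $M$ using $Q'=Q'_{-i}-Q'_{-i}z_ig_i'^\top$ and $Q=Q_{-i}-g_iz_i^\top Q_{-i}$. Then $\Delta_i$ is a sum of at most three terms of the form $O(1/n)(u_1^\top z_i)(u_2^\top z_i)$, with $u_1,u_2$ bounded and independent of $z_i$. Such linear forms have bounded eighth moments, by Lemma~\ref{lm:quad}. Hence
\begin{equation}\label{eq:stab}
\EE_i\Delta_i^2\le Cn^{-2},\qquad \EE_i\Delta_i^4\le C(n^{-4}+n^{-p/2}).
\end{equation}
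Let $\mathcal F_i=\sigma(z_1,\dots,z_i)$. The martingale differences of $b^\top Ma$ are $D_i=\EE[\Delta_i\mid\mathcal F_i]-\EE[\Delta_i\mid\mathcal F_{i-1}]$. The inequality of \citet{burk} states that
\[
\EE\Big(\sum_iD_i\Big)^4\le C\,\EE\Big(\sum_i\EE[D_i^2\mid\mathcal F_{i-1}]\Big)^2+C\sum_i\EE D_i^4 .
\]
By \eqref{eq:stab}, the right side is $O(n^{-2}+n^{1-p/2})$, which is summable. So $b^\top Ma\simeq\EE\,b^\top Ma$.

\medskip\noindent\emph{Means.}
Apply $b^\top(\cdot)\,a$ to $I-Q\Lambda=n^{-1}\sum_i\alpha_iQ_{-i}z_iz_i^\top$ and to \eqref{eq:key}. The right sides are averages of the variables $(b^\top M_{-i}z_i)(z_i^\top a)$, which are bounded in $L^2$, with coefficients $\alpha_i$ and $n\,g_i'^\top g_i$. By Lemma~\ref{lm:one} and \eqref{eq:V}, \eqref{eq:two} and \eqref{eq:Vlim}, these coefficients are uniformly within $o(1)$ of bounded deterministic numbers, whose averages tend to $v$ and $V_*$ respectively. Substitute those numbers. The two sides of each identity then differ by a variable that tends to $0$ in probability and is bounded in $L^2$, so its mean tends to $0$. By \eqref{eq:stab},
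\[
\EE(b^\top M_{-i}z_i)(z_i^\top a)=\EE\,b^\top M_{-i}a=\EE\,b^\top Ma+O(1/n).
\]
Taking expectations and rearranging therefore gives
\[
\EE\,b^\top QT^{-1}a=b^\top a+o(1),\qquad
\EE\,b^\top Q'QT^{-1}a=(1+V_*)\,\EE\,b^\top Q'a+o(1).
\]
Use the second relation with $a=Tb$, and then the first, for $Q'$, with $a=T^2b$. Together with concentration, this proves \eqref{eq:goal}.
\end{proof}

\section{Preliminary lemmas}

The first lemma is the standard moment bound for quadratic forms.

\begin{lemma}[{\citealp[Lemma~B.26]{bsbook}}]\label{lm:quad}
Let $s\ge2$, and let $\xi$ have independent entries with mean $0$, variance $1$ and $\EE|\xi_j|^{2s}\le\nu$. For every deterministic square matrix $K$,
\[
\EE|\xi^\top K\xi-\tr K|^s\le C_{s,\nu}\|K\|_{\rm F}^s .
\]
\end{lemma}

If $\xi$ has dimension $O(n)$, then $\|K\|_{\rm F}^2\le Cn\|K\|^2$. For each fixed $\delta>0$, Markov's inequality gives
\begin{equation}\label{eq:tail}
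\PP\big(|\xi^\top K\xi-\tr K|>\delta n\|K\|\big)\le C_\delta\,n^{-s/2}.
\end{equation}
By conditioning, this also holds for random $K$ independent of $\xi$. For vectors made of feature entries we may take $s=p>4$.

The second lemma is needed only in the underparameterized regime.

\begin{lemma}\label{lm:eig}
Let Assumptions~\ref{as:dim}--\ref{as:w} hold and $\gamma<\theta$. Eventually, $\sum_{j\in S\setminus\{i\}}z_jz_j^\top\succeq cnI$ for all $i\le n$.
\end{lemma}

\begin{proof}
Let $m=\lceil(\theta-\gamma)n/3\rceil$. For large $n$, choose disjoint sets $S_1,S_2\subset S$ of sizes $d+m$ and $m$. Put $G_i=\sum_{j\in S_1\setminus\{i\}}z_jz_j^\top$.

\medskip\noindent\emph{The rows in $S_1$ bound the trace of the inverse.}
Let $\xi_1,\dots,\xi_d$ be the columns of the matrix with rows $z_j^\top$, $j\in S_1$. Let $P_h$ project onto $\{\xi_l:l\ne h\}^\perp$, so that $\tr P_h>m$. For $i\in S_1$, let $u_{hi}$ be the unit vector along $P_he_i$, or zero if $P_he_i=0$. After row $i$ is deleted, the squared distance from column $h$ to the span of the other columns is
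\[
d_{hi}^2=\xi_h^\top P_h\xi_h-(u_{hi}^\top\xi_h)^2 .
\]
Both $P_h$ and $u_{hi}$ are independent of $\xi_h$. By Lemma~\ref{lm:quad}, the first term is below $3m/4$ with probability $O(n^{-p/2})$, and the second exceeds $m/4$ with probability $O(n^{-p})$. The union bounds, over $h$ and over $(h,i)$ respectively, are summable in $n$. So eventually all $d_{hi}^2\ge m/2$. Then $G_i$ is invertible, and the Schur complement formula gives
\[
\tr G_i^{-1}=\sum_hd_{hi}^{-2}\le 2d/m\le L
\]
for a constant $L$. The same bound holds for $i\notin S_1$, since $G_i$ is then larger.

\medskip\noindent\emph{The rows in $S_2$ raise the smallest eigenvalue.}
Call $\lambda$ a barrier for a symmetric matrix $G$ if $G\succ\lambda I$ and $\tr(G-\lambda I)^{-1}\le L$. A barrier for $G$ is also one for $G+zz^\top$. We claim that there are constants $\kappa,\delta>0$ such that, for a new independent row $z$, the number $\lambda+\delta$ is a barrier for $G+zz^\top$ with probability at least $\kappa$.

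By the Paley--Zygmund inequality and Lemma~\ref{lm:quad} with $s=2$, there is $\kappa\in(0,1/2)$ such that $\PP(z^\top Kz\ge\frac12\tr K)\ge2\kappa$ for all $K\succeq0$. Put $\delta=(2+4L/\kappa)^{-1}$ and $R=(G-(\lambda+\delta)I)^{-1}$. The eigenvalues of $G-\lambda I$ are at least $1/L\ge2\delta$. Therefore
\[
R\succ0,\qquad \tr R\le2L,\qquad \tr R\le L+\delta\tr R^2 .
\]
By Markov's inequality, $z^\top Rz>2L/\kappa$ has probability at most $\kappa$. So with probability at least $\kappa$, both $z^\top Rz\le2L/\kappa$ and $z^\top R^2z\ge\frac12\tr R^2$ hold. On that event, the Sherman--Morrison formula gives
\[
\tr\big(G+zz^\top-(\lambda+\delta)I\big)^{-1}=\tr R-\frac{z^\top R^2z}{1+z^\top Rz}\le\tr R-\delta\tr R^2\le L,
\]
which proves the claim.

On the event of the first step, $0$ is a barrier for every $G_i$. Add the rows in $S_2\setminus\{i\}$ one at a time. Each raises the barrier by $\delta$ with conditional probability at least $\kappa$. By the Azuma--Hoeffding inequality, the final barrier is at least $\delta\kappa m/2$, except with probability at most $e^{-cn}$. A union bound over $i$ and the Borel--Cantelli lemma complete the proof.
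\end{proof}

\end{document}
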